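\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\Span}{span}

\title{\LARGE \bf Flat Systems Without Flat One-Step Discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A flatness-based controller design in discrete time starts from a flat
sampled-data model of the plant. We show that such a model need not
exist for a flat plant. We give a flat polynomial system with seven
states and two inputs such that every consistent one-step
discretization with the same states and inputs is non-flat for all
small sampling times. This holds for any number of forward- and
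backward-shifts, and linearization by regular dynamic feedback is
impossible as well. Moreover, given $m\geq2$, $k$ and $L$, we construct
a flat polynomial system with $m$ inputs for which the same is true
even if the model may use $k$ auxiliary states and multirate sampling
of order up to $L$. The results are local around an equilibrium, and
the systems are not affine in the input. The proofs rest on a necessary
condition for discrete-time flatness that does not involve the number
of shifts. In the opposite direction, we give a non-flat system whose
exact discretization is flat for the sampling times
$1,\frac12,\frac13,\dots$
\end{abstract}

\section{Introduction}

Differential flatness, which goes back to Fliess, L\'{e}vine, Martin and
Rouchon \cite{FLMR}, reduces trajectory planning and tracking for a
nonlinear system to linear problems. A digital controller, however,
holds the input constant between the sampling instants. It is then
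natural to base the design on a discrete-time model, and one would like
this model to be flat too. Diwold, Kolar and Sch\"{o}berl \cite{DKS}
defined discrete-time flatness by a one-to-one correspondence of
trajectories, which admits both forward- and backward-shifts. Using a
counterexample of Grizzle \cite{Grizzle}, they observed that exact
discretization can destroy flatness even in this wide sense. On the
other hand, they obtained a flat model of an induction motor by the
implicit Euler method. This raises a basic question for the use of the
theory: does every flat system have \emph{some} consistent
discretization that is flat?

Several positive results are known. For systems in a structurally flat
triangular form, the explicit or implicit Euler method can be used
\cite{Crane}, \cite{Implicit}. Static feedback linearizable systems have
feedback linearizable discretizations \cite{Jindal1}, which settles the
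single-input case \cite{CLM}. For dynamic feedback linearizable systems,
the construction of \cite{Jindal2} discretizes the plant together with
a linearizing compensator, so that the model has a different input.

A negative answer has to exclude all numerical schemes in all
coordinates, and for each of them all flat outputs with any number of
shifts. There are efficient tests for forward-flatness \cite{Forward}
and for backward-flatness \cite{Back1}, \cite{Back2}. They cannot
exclude flat outputs that need both kinds of shifts, for which no
comparable test is available, see \cite{Back2} and \cite{Kaldmae}.

In this paper, we show that the answer is negative. We first prove that
the Hessian of the $j$-step transition map of a flat system has a rank
defect which is quadratic in $j$. For small sampling times, this Hessian
contains the Lie brackets between input vector fields of the plant that
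belong to \emph{different} input values. A held input jumps between
such values, whereas a continuous-time flat parameterization only has
to describe smooth inputs. We exploit this difference to construct flat
systems for which the brackets are linearly independent. The
obstruction also excludes linearization by regular dynamic feedback. By
increasing the dimension of the plant, it can be made to survive any
prescribed number of auxiliary states in the model and any prescribed
order of multirate sampling. Our counterexamples are polynomial, but not
control-affine.

The necessary notions are introduced in Section \ref{sec:def}, and the
necessary conditions are derived in Section \ref{sec:nec}. Section
\ref{sec:main} contains the main results, Theorems \ref{thm:main} and
\ref{thm:seven}. It closes with an example in which sampling creates
flatness.

\section{Flatness and Discretization}\label{sec:def}

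All systems are smooth and are considered around an equilibrium, which
we move to the origin. Subscripts of the system variables denote time
steps, and superscripts denote components.

\subsection{Flat and Parameterizable Systems}

Consider a discrete-time system
\begin{equation}
x^{+}=G(x,u)\,,\quad \dim(x)=n\,,\quad \dim(u)=m\,.\label{eq:sys}
\end{equation}
According to \cite{DKS}, it is \emph{flat} if there is an $m$-tuple $y$
of functions of finitely many past, present and future values of $(x,u)$
such that $x$ and $u$ are functions of finitely many shifts of $y$. It
is then submersive, i.e., $\Rank(\partial_{(x,u)}G)=n$. We only use the
following consequence of flatness.

\begin{defn}\label{def:par}
The system \eqref{eq:sys} is \emph{parameterizable} if it is submersive
and there is a smooth map $F$ with $F(0)=0$ such that
\begin{equation}
(x_{i},u_{i})=F(y_{i},\dots,y_{i+r})\label{eq:par}
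\end{equation}
has the following properties.
\begin{enumerate}
\item[(a)] For every sufficiently small sequence $y$, the sequence
\eqref{eq:par} solves \eqref{eq:sys}.
\item[(b)] For every $j\geq1$, the Jacobian matrix of the map
$E:y\mapsto(x_{0},u_{0},\dots,u_{j-1})$ has a minor of order $n+mj$
with nonzero Taylor series.
\end{enumerate}
The number of components of $y$ is not prescribed.
\end{defn}

Flat systems are parameterizable. Indeed, (a) is part of the
correspondence of trajectories in \cite{DKS}. Moreover, $E$ is a
submersion, since substituting the flat output and its shifts into $E$
returns the coordinates $(x_{0},u_{0},\dots,u_{j-1})$.

A system that is linearized around an equilibrium by a \emph{regular}
dynamic feedback is also parameterizable, with the linearizing output
of the closed loop as $y$. Here, regular means that the feedback imposes
no relation on $x_{0},u_{0},u_{1},\dots$, in the sense of (b). The
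feedback need not be endogenous.

\subsection{Consistent Discretizations}

Now consider a continuous-time system
\begin{equation}
\dot{x}=f(x,u)\,,\quad f(0,0)=0\,.\label{eq:plant}
\end{equation}

\begin{defn}\label{def:disc}
A \emph{discretization} of \eqref{eq:plant} with $k\geq0$ auxiliary
states is a family of systems
\begin{equation}
x^{+}=x+hf_{h}(x,z,u)\,,\quad z^{+}=g_{h}(x,z,u)\label{eq:model}
\end{equation}
with $\dim(z)=k$ and an equilibrium at the origin, indexed by sampling
times $h>0$ that accumulate at $0$. As $h\to0$, every Taylor coefficient
of $f_{h}$ must converge to the corresponding coefficient of $f$, and
every Taylor coefficient of $g_{h}$ must stay bounded. For $k=0$ we
speak of a \emph{one-step discretization}.
\end{defn}

No order of accuracy and no smooth dependence on $h$ are required. The
case $k=0$ contains the exact discretization and all consistent explicit
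or implicit Runge--Kutta methods, applied in arbitrary coordinates. It
also contains schemes that are tailored to the given system. The
auxiliary states can be used, for instance, to store past inputs.

A classical remedy for the loss of linearizability under sampling is
multirate sampling \cite{GK}. The \emph{$\ell$-step lift} of a
discrete-time system has the input $(u_{0},\dots,u_{\ell-1})$ and maps
the state at step $0$ to the state at step $\ell$. For $\ell=1$ it is
the system itself.

For families of formal power series, we use the symbols $O(1)$, $O(h)$
and $o(1)$ coefficient by coefficient. They obey the usual rules for
sums and products. They are also preserved by differentiation and by
substitution of $O(1)$ series without constant term. Iterating
\eqref{eq:model} therefore gives, for every fixed $t$,
\begin{equation}
x_{t}=x_{0}+h\sum_{i=0}^{t-1}\big(f(x_{0},u_{i})+o(1)\big)\,,\quad
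z_{t}=O(1)\,.\label{eq:iter}
\end{equation}
In particular, the $\ell$-step lift of \eqref{eq:model} is a
discretization with $k$ auxiliary states of the system
\begin{equation}
\dot{x}=f(x,u_{0})+\dots+f(x,u_{\ell-1})\,,\label{eq:lift}
\end{equation}
which has $\ell m$ inputs.

\section{Necessary Conditions}\label{sec:nec}

\subsection{A Rank Condition for Discrete-Time Flatness}

Fix $j\geq1$. The trajectories of \eqref{eq:sys} over $j$ steps have the
coordinates $e=(x_{0},u_{0},\dots,u_{j-1})$. We replace all functions by
their Taylor series and do linear algebra over the fraction field
$\mathcal{K}$ of the formal power series in $e$. For analytic systems,
ranks over $\mathcal{K}$ are the usual generic ranks.

A \emph{variation} is a tangent vector $U\in\mathcal{K}^{n+mj}$. Its
effect at step $i$ is
$U_{i}=(\mathrm{d}x_{i}(U),\mathrm{d}u_{i}(U))$, $0\leq i<j$. We define
\[
\mathcal{P}=\ker\mathrm{d}x_{j}\,,\quad
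\mathcal{F}=\ker\mathrm{d}x_{0}\,,\quad
\mathcal{R}=\mathrm{d}x_{j}(\mathcal{F})\,.
\]
We say that $U\in\mathcal{P}$ \emph{ends} at $a$ if $a$ is the last
index with $U_{a}\neq0$, and that $W\in\mathcal{F}$ \emph{starts} at $b$
if $b$ is the first index with $W_{b}\neq0$. Let $H$ be the
vector-valued Hessian of $x_{j}$ with respect to $e$. By the chain rule,
\begin{equation}
H(U,W)=\sum_{i=0}^{j-1}\frac{\partial x_{j}}{\partial x_{i+1}}\,
G''(U_{i},W_{i})\,,\label{eq:hess}
\end{equation}
where the Hessian $G''$ in the $i$-th term is taken at $(x_{i},u_{i})$.
Hence $H(U,W)=0$ whenever $U$ ends before $W$ starts.

The next lemma provides further relations. Differentiating with respect
to an extreme shift or derivative of $y$ is a familiar device, see
\cite[Theorem~1]{DKS} and the ruled manifold criterion \cite{Sluis},
\cite{Rouchon}. We apply it to both extremes at once, and over many
steps.

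\begin{lem}\label{lem:conj}
Let \eqref{eq:sys} be parameterizable. Then, over an extension field of
$\mathcal{K}$, there are $U^{a}\in\mathcal{P}$ ending at $a$ and
$W^{b}\in\mathcal{F}$ starting at $b$ such that
\begin{equation}
H(U^{a},W^{b})\in\mathcal{R}\,,\quad a,b=0,\dots,j-1\,.\label{eq:conj}
\end{equation}
\end{lem}

\begin{proof}
The substitution $e=E(y)$ is injective on formal power series.
Otherwise, take a nonzero series $\phi$ of lowest order with
$\phi\circ E=0$. It has no constant term. By the chain rule and (b), its
partial derivatives also vanish after the substitution, which
contradicts the choice of $\phi$. Thus $\mathcal{K}$ is embedded into
the fraction field of the series in $y$.

After discarding unused arguments and shifting the index of $y$, we may
assume that the Taylor series of $F(y_{0},\dots,y_{r})$ depends on a
component $y_{0}^{\alpha}$ and on a component $y_{r}^{\beta}$. Because
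of $x_{i}=G(x_{i-1},u_{i-1})$, the state $x_{i}$ does not depend on
$y_{i+r}$. Put
\[
U^{a}=\partial E/\partial y_{a}^{\alpha}\,,\quad
W^{b}=\partial E/\partial y_{b+r}^{\beta}\,.
\]
The variable $y_{a}^{\alpha}$ occurs in $(x_{a},u_{a})$, but at no later
step. Hence $U^{a}$ lies in $\mathcal{P}$ and ends at $a$. The variable
$y_{b+r}^{\beta}$ occurs in $(x_{b},u_{b})$, but neither in $x_{0}$ nor
at a step before $b$. Hence $W^{b}$ lies in $\mathcal{F}$ and starts at
$b$. Differentiating $x_{j}\circ E$ with respect to both variables gives
\[
0=H(U^{a},W^{b})+\mathrm{d}x_{j}\Big(
\frac{\partial^{2}E}{\partial y_{a}^{\alpha}\,\partial y_{b+r}^{\beta}}
\Big)\,.
\]
The second derivative of $E$ lies in $\mathcal{F}$, because $x_{0}$ does
not depend on $y_{b+r}^{\beta}$. This proves \eqref{eq:conj}.
\end{proof}

Eliminating the unknown variations leaves a condition that can be
checked by differentiation and linear algebra.

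\begin{thm}\label{thm:rank}
If \eqref{eq:sys} is parameterizable, and in particular if it is flat,
then for every $j\geq1$
\begin{equation}
\dim\big(\mathcal{R}+\Span H(\mathcal{P},\mathcal{F})\big)
\leq mj+(m^{2}-1)\tbinom{j+1}{2}\,.\label{eq:rank}
\end{equation}
\end{thm}

\begin{proof}
Dimensions do not change under field extensions, so we may use Lemma
\ref{lem:conj}. The elements of $\mathcal{P}$ that vanish after step $a$
are the solutions of $\mathrm{d}x_{a+1}(U)=0$ and
$\mathrm{d}u_{i}(U)=0$, $i>a$. By submersivity, they form a space of
dimension $m(a+1)$. Thus $\mathcal{P}$ has a basis with exactly $m$
vectors ending at each step $a$, one of which is $U^{a}$. Likewise,
$\mathcal{F}$ has a basis with exactly $m$ vectors starting at each step
$b$, one of which is $W^{b}$. By \eqref{eq:hess}, only the
$\binom{j+1}{2}$ pairs of steps with $b\leq a$ contribute to $H$. Each
of them yields $m^{2}$ vectors, and by \eqref{eq:conj} one of these lies
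in $\mathcal{R}$. Since $\dim\mathcal{R}\leq mj$, the claim follows.
\end{proof}

\subsection{The Limit of Small Sampling Times}

For the system \eqref{eq:plant} and independent input values
$u_{0},\dots,u_{j-1}$, consider the vector fields
\[
b_{i\alpha}=\partial_{u^{\alpha}}f(\cdot,u_{i})
\]
on the state space. Let $\theta_{j}$ be the dimension over $\mathcal{K}$
of the span of the $m^{2}\binom{j}{2}$ Lie brackets
\begin{equation}
[b_{l\beta},b_{i\alpha}]\,,\quad 0\leq l<i<j\,,\quad
1\leq\alpha,\beta\leq m\,.\label{eq:brackets}
\end{equation}
The following condition involves the continuous-time system alone.

\begin{thm}\label{thm:bracket}
Suppose that a discretization of \eqref{eq:plant} with $k$ auxiliary
states is parameterizable for a sequence $h\to0$. Then, for every $j$,
\begin{equation}
\theta_{j}\leq(m^{2}-1)\tbinom{j+1}{2}
+j\Big(m+k+km+\tbinom{k+m+1}{2}\Big).\label{eq:theta}
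\end{equation}
\end{thm}

\begin{proof}
We apply the above constructions to \eqref{eq:model}, whose state is
$(x,z)$. Let $H^{x}$ be the $x$-component of $H$, and put
$\Psi_{t}=\partial x_{j}/\partial x_{t+1}$. By \eqref{eq:iter}, we have
$\Psi_{t}=I+O(h)$. Formula \eqref{eq:hess} becomes
\[
H^{x}(U,W)=\sum_{t=0}^{j-1}\Big(h\Psi_{t}f_{h}''
+\frac{\partial x_{j}}{\partial z_{t+1}}g_{h}''\Big)(U_{t},W_{t})\,.
\]
Let $\mathcal{N}$ be spanned by the columns of the matrices
$\partial x_{j}/\partial z_{t+1}$ and by the vectors
$\Psi_{t}\,\partial_{w}\partial_{w'}f_{h}(x_{t},z_{t},u_{t})$, where
$0\leq t<j$ and $w,w'$ are components of $(z,u)$. This space depends on
$h$, but always
\begin{equation}
\dim\mathcal{N}\leq j\Big(k+\tbinom{k+m+1}{2}\Big)\,.\label{eq:N}
\end{equation}
Modulo $\mathcal{N}$, only those second derivatives of $f_{h}$ remain in
$H^{x}$ which involve $x$.

For $l<i$, take $W=\partial/\partial u_{l}^{\beta}\in\mathcal{F}$. Let
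$U$ be the sum of $\partial/\partial u_{i}^{\alpha}$ and the variation
of $x_{0}$ that makes $\mathrm{d}x_{j}(U)=0$. It exists for small $h$,
since $\partial x_{j}/\partial x_{0}=I+O(h)$. By \eqref{eq:iter},
\begin{align*}
\mathrm{d}x_{t}(W)&=h\big(1_{t>l}\,b_{l\beta}+o(1)\big)\,,\\
\mathrm{d}x_{t}(U)&=-h\big(1_{t\leq i}\,b_{i\alpha}+o(1)\big)\,,
\end{align*}
and $\mathrm{d}z_{t}(U)$, $\mathrm{d}z_{t}(W)$ are $O(1)$. Therefore the
terms of $H^{x}(U,W)$ with $\partial_{x}^{2}f_{h}$ are $O(h^{3})$. Those
with $\partial_{x}\partial_{z}f_{h}$ are $h^{2}o(1)$, because $f$ does
not depend on $z$. Terms with $\partial_{x}\partial_{u}f_{h}$ occur only
for $t=i$ and $t=l$. Their leading parts are
$h^{2}(\partial_{x}b_{i\alpha})b_{l\beta}$ and
$-h^{2}(\partial_{x}b_{l\beta})b_{i\alpha}$. Hence
\[
h^{-2}H^{x}(U,W)\equiv[b_{l\beta},b_{i\alpha}]+o(1)
\quad\text{mod }\mathcal{N}\,.
\]
Some minor of order $\theta_{j}$ of the brackets has a nonzero Taylor
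coefficient. For small $h$, the same is true for the right-hand sides.
It follows that
\[
\theta_{j}\leq\dim\mathcal{N}
+\dim\Span H^{x}(\ker\mathrm{d}x_{j},\mathcal{F})\,.
\]
The space $\mathcal{P}=\ker\mathrm{d}x_{j}\cap\ker\mathrm{d}z_{j}$ has
codimension at most $k$ in $\ker\mathrm{d}x_{j}$, and
$\dim\mathcal{F}=mj$. So the last term is at most
$kmj+\dim\Span H(\mathcal{P},\mathcal{F})$. Together with
\eqref{eq:rank} and \eqref{eq:N}, this gives \eqref{eq:theta}.
\end{proof}

For $\theta_{j}=m^{2}\binom{j}{2}$, the inequality \eqref{eq:theta}
simplifies to $j+1\leq(k+m)(k+3m+3)$. We obtain the following criterion.

\begin{cor}\label{cor:free}
If the brackets \eqref{eq:brackets} are linearly independent for
$j=(k+m)(k+3m+3)$, then every discretization of \eqref{eq:plant} with at
most $k$ auxiliary states is non-parameterizable for all small $h$.
\end{cor}

\section{Flat Systems and Their Discretizations}\label{sec:main}

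\subsection{A Family of Flat Systems}

We now construct flat systems with many independent brackets. Write the
input as $u=(p,u^{2},\dots,u^{m})$ with $m\geq2$. Let $N\geq1$, and let
\[
q(s)=\tilde{q}(s,p,u^{2},\dots,u^{m-1})+u^{m}(s-p)^{N}\,,
\]
where $\tilde{q}$ is a polynomial of degree less than $N$ in $s$. The
state consists of the coefficients of a polynomial $c(s)$ of degree at
most $N$ and of further variables $\xi^{0},\dots,\xi^{M}$. With
$\gamma=c+\frac12c^{2}$ and the abbreviation $\xi^{-1}=\gamma(0)$, the
system is
\begin{equation}
\begin{aligned}
\dot{c}&=c'+q\,,\\
\dot{\xi}^{a}&=\xi^{a-1}
-\int_{0}^{p}\frac{(-s)^{a}}{a!}\,(1+c(s))\,q(s)\,\mathrm{d}s\,,
\end{aligned}\label{eq:family}
\end{equation}
where $a=0,\dots,M$ and the prime denotes $\partial_{s}$. This is a
polynomial system with $n=N+M+2$ states. We consider it around the
equilibrium
\begin{equation}
u=0\,,\quad\xi=0\,,\quad
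c(s)=-\int_{0}^{s}\tilde{q}(\sigma,0)\,\mathrm{d}\sigma\,.\label{eq:equi}
\end{equation}
The system arises from a triangular one by eliminating the input
derivative $\dot{p}$, an operation studied in \cite{DR}. The next proof
reverses this step.

\begin{lem}\label{lem:flat}
The system \eqref{eq:family} is flat around \eqref{eq:equi}, with a flat
output that is polynomial in the state and the input.
\end{lem}

\begin{proof}
Put $\eta^{-1}=\gamma(p)$ and, for $a=0,\dots,M$,
\[
\eta^{a}=\sum_{i=0}^{a}\frac{p^{i}}{i!}\,\xi^{a-i}
+\int_{0}^{p}\frac{(p-s)^{a}}{a!}\,\gamma(s)\,\mathrm{d}s\,.
\]
Then $\partial_{p}\eta^{a}=\eta^{a-1}$. Next, differentiate $\eta^{a}$
along \eqref{eq:family} with $p$ fixed, using
$\dot{\gamma}=\gamma'+(1+c)q$. The terms with $q$ cancel by the binomial
theorem, and an integration by parts turns the remaining terms into
$\eta^{a-1}$. With $w^{i}=c^{(i)}(p)$, we thus have
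\begin{equation}
\begin{aligned}
\dot{\eta}^{a}&=(1+\dot{p})\,\eta^{a-1}\,,\qquad
\eta^{-1}=w^{0}+\tfrac12(w^{0})^{2}\,,\\
\dot{w}^{i}&=(1+\dot{p})\,w^{i+1}+q^{(i)}(p)\,,\qquad w^{N+1}=0\,.
\end{aligned}\label{eq:triang}
\end{equation}
At the equilibrium, $\dot{p}=0$ and $w^{0}=0$. Hence
\[
y=(p,u^{2},\dots,u^{m-1},\eta^{M})
\]
and its derivatives determine $\eta^{M-1},\dots,\eta^{-1}$ and $w^{0}$.
For $i<N$, the term $q^{(i)}(p)$ does not contain $u^{m}$, so we obtain
$w^{1},\dots,w^{N}$. The equation $\dot{w}^{N}=N!\,u^{m}$ gives $u^{m}$.
Finally, $p$ and $w$ determine $c$, and then $\eta$ determines $\xi$.
\end{proof}

For a function $\psi$ with compact support, let
$\mu(\psi)\in\mathbb{R}^{M+1}$ be the vector of the moments
$\int\frac{(-s)^{a}}{a!}\psi(s)\,\mathrm{d}s$. For a polynomial $\phi$
of degree at most $N$ and $p\geq0$, define the vector field
\[
X_{p}(\phi)=\big(\phi\,,\,-\mu(1_{[0,p]}(1+c)\phi)\big)\,.
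\]
The right-hand side of \eqref{eq:family} is the sum of $X_{p}(q)$ and a
vector field that does not depend on the input. For $p<\bar{p}$,
differentiation with respect to $c$ gives
\begin{equation}
[X_{p}(\phi),X_{\bar{p}}(\psi)]
=\big(0\,,\,-\mu(1_{[p,\bar{p}]}\,\phi\psi)\big)\,.\label{eq:lie}
\end{equation}

\subsection{Auxiliary States and Multirate Sampling}

\begin{thm}\label{thm:main}
For all $m\geq2$, $k\geq0$ and $L\geq1$, there is a polynomial system
with $m$ inputs and an equilibrium with the following properties.
\begin{enumerate}
\item[(a)] The system is flat around the equilibrium.
\item[(b)] For every discretization with at most $k$ auxiliary states
and all sufficiently small $h$, none of the $\ell$-step lifts,
$1\leq\ell\leq L$, is flat or linearizable by regular dynamic feedback
around the equilibrium.
\end{enumerate}
For fixed $m$ and $L$, the system has $O(k^{6})$ states as $k\to\infty$.
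\end{thm}

\begin{proof}
Let $J=L(k+Lm)(k+3Lm+3)$. It suffices to find a system
\eqref{eq:family} whose brackets \eqref{eq:brackets} are linearly
independent for $j=J$. Indeed, (a) is then Lemma \ref{lem:flat}. The
brackets of \eqref{eq:lift} for $j\leq J/\ell$ are among these
brackets. So (b) follows from Corollary \ref{cor:free}, with $\ell m$ in
place of $m$. Since the system is polynomial, independence need only be
verified at one point.

For an integer $\nu\geq2$, take $N=m\nu$ and
\[
q=(s-p)^{\nu+1}+\sum_{\alpha=2}^{m}u^{\alpha}(s-p)^{\alpha\nu}\,.
\]
We evaluate at $u_{i}=(i,0,\dots,0)$, $0\leq i<J$. Because $q(p)=0$, the
upper limit of the integral in \eqref{eq:family} does not contribute to
$\partial_{p}f$. Thus, for $\alpha=1,\dots,m$, the field $b_{i\alpha}$
is a nonzero constant multiple of $X_{i}((s-i)^{\alpha\nu})$. By
\eqref{eq:lie}, the brackets are nonzero multiples of the vectors
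$(0,\mu(\chi))$, where $\chi$ runs through the functions
\begin{equation}
1_{[l,i]}\big((s-l)^{\beta}(s-i)^{\alpha}\big)^{\nu}\,,\quad
0\leq l<i<J\,.\label{eq:chi}
\end{equation}

We first choose $\nu$ such that these functions are independent, by a
Wronskian argument as in \cite{NS}. Consider the $D=m^{2}(J-1)$
polynomials $P=s^{\beta}(s-i)^{\alpha}$ with $1\leq i<J$. Their
logarithmic derivatives $P'/P$ are distinct. The quotient
$(P^{\nu})^{(t)}/P^{\nu}$ is a polynomial of degree $t$ in $\nu$ with
leading coefficient $(P'/P)^{t}$. Hence the Wronskian of the powers
$P^{\nu}$, divided by their product, is a polynomial of degree
$\binom{D}{2}$ in $\nu$, whose leading coefficient is a nonzero
Vandermonde determinant. So the powers $P^{\nu}$ are independent for
some $\nu$ with $2\leq\nu\leq\binom{D}{2}+2$.

Suppose that a nontrivial combination of the functions \eqref{eq:chi}
vanishes almost everywhere, and let $l$ be the smallest left endpoint
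that occurs in it. On $(l,l+1)$, only the terms with this left endpoint
are present. A translation by $l$ gives a relation between the powers
$P^{\nu}$, which is impossible.

Now take $M=J(2N+1)$. A nontrivial combination $\chi$ of the functions
\eqref{eq:chi} is a polynomial of degree at most $2N$ on each of $J-1$
unit intervals. It therefore changes sign at most $M$ times, and there
is a polynomial $\pi$ of degree at most $M$ with $\int\pi\chi>0$. Thus
$\mu(\chi)\neq0$, and the brackets are independent. For fixed $m$ and
$L$, we have $J=O(k^{2})$, $N=O(k^{4})$ and $n=N+M+2=O(k^{6})$.
\end{proof}

Some bound on $\ell$ is unavoidable in (b). If the linearization of a
model with $n$ states is controllable, then the input matrix of its
$n$-step lift has rank $n$, and this lift is flat.

\subsection{A System with Seven States}

The dimension count in Theorem \ref{thm:main} leads to very large
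systems. For one-step discretizations, a direct use of Lemma
\ref{lem:conj} gives a small one. Take \eqref{eq:family} with the input
$u=(p,v)$ and
\begin{equation}
N=1\,,\quad M=4\,,\quad q=p+v(s-p)\,.\label{eq:seven}
\end{equation}

\begin{thm}\label{thm:seven}
The system \eqref{eq:family}, \eqref{eq:seven} has seven states and two
inputs and is flat around the origin. For all sufficiently small $h$,
each of its one-step discretizations is neither flat nor linearizable by
regular dynamic feedback around the origin.
\end{thm}

\begin{proof}
Flatness is Lemma \ref{lem:flat}. We show that the conclusion of Lemma
\ref{lem:conj} fails for $j=2$. Derivatives of $f$ are written as
subscripts. The superscripts $0$ and $1$ indicate the points
$(x,u)=(0,(1,1))$ and $(0,(2,1))$.

\emph{Step 1: Two independence properties.} Let $\mathcal{R}_{0}$ be
the span of $f_{p}^{0},f_{v}^{0},f_{p}^{1},f_{v}^{1}$. We claim:
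\begin{enumerate}
\item[(i)] Together with $f_{pv}^{0}$, $f_{pv}^{1}$ and
$[f_{v}^{0},f_{v}^{1}]$, these four vectors form a basis of
$\mathbb{R}^{7}$.
\item[(ii)] For $t=0,1$, the vectors $f_{pp}^{t}$ and $f_{pv}^{t}$ are
independent modulo $\mathcal{R}_{0}$.
\end{enumerate}
Put $\varepsilon(p)=(0,((-p)^{a}/a!)_{a=0,\dots,4})$. For $x=0$ and
$v=1$,
\begin{align*}
f_{p}&=-p\,\varepsilon(p)\,, & f_{v}&=X_{p}(s-p)\,,\\
f_{pp}&=-\varepsilon(p)-p\,\varepsilon'(p)\,, & f_{pv}&=-X_{p}(1)\,.
\end{align*}
We eliminate the $c$-components by means of $X_{1}(1)$ and $X_{1}(s-1)$,
and read the $\xi$-components as functionals on polynomials $\pi$ of
degree at most four. By \eqref{eq:lie}, claim (i) then says that
\[
\pi(1)=\pi(2)=0\,,\quad
\int_{1}^{2}\pi\phi\,\mathrm{d}s=0\ \text{ for all }\deg\phi\leq2
\]
implies $\pi=0$. This follows by writing $\pi=(s-1)(s-2)\phi$. For
$t=0$, claim (ii) reduces to the independence of $\pi(1)$, $\pi'(1)$,
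$\pi(2)$ and $\int_{1}^{2}(s-2)\pi\,\mathrm{d}s$. The first three are
independent and vanish on $(s-1)^{2}(s-2)$, while the fourth does not.
The case $t=1$ is symmetric.

\emph{Step 2: Reduction to constant data.} For $j=2$, the objects in
Lemma \ref{lem:conj} are determined by $h$ and by the list $\Delta$ of
the first and second derivatives of $f_{h}$ at the two steps. Regard
$\Delta$ and $h$ as complex variables. Let $Z$ be the set of all
$(\Delta,h)$ with $h\neq0$ for which complex vectors $U^{a},W^{b}$ as in
the lemma exist. This is the projection of a set defined by polynomial
equations and inequations. So $Z$ is constructible, and its Euclidean
closure equals its Zariski closure \cite[Ch.~I, \S8 and \S10]{Mumford}.

Let $\Delta_{0}$ be the list of derivatives of $f$ at the two points of
Step 1. In Step 3, we show that $(\Delta_{0},0)$ is not in the closure
of $Z$. Then some polynomial $R$ vanishes on $Z$ but not at
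$(\Delta_{0},0)$. By the Nullstellensatz, $R$ also vanishes whenever the
defining conditions of $Z$ hold over an extension field of $\mathbb{C}$.
If the discretization is parameterizable for a sequence $h\to0$, then
Lemma \ref{lem:conj} gives $R(\Delta,h)=0$ along this sequence, as an
identity of power series in $(x_{0},u_{0},u_{1})$. In the limit,
$R(\cdot,0)$ vanishes on the derivatives of $f$ at $(x_{0},u_{0})$ and
$(x_{0},u_{1})$. This is a polynomial identity, and it contradicts
$R(\Delta_{0},0)\neq0$.

\emph{Step 3: The limit.} Suppose that points of $Z$ converge to
$(\Delta_{0},0)$. The generators of $\mathcal{R}$, divided by $h$,
converge to those of $\mathcal{R}_{0}$. The state matrices are $I+O(h)$,
so the elements of $\mathcal{P}$ and $\mathcal{F}$ are determined by
their input components. Let $U_{t,\lambda}\in\mathcal{P}$ and
$W_{t,\lambda}\in\mathcal{F}$ be the elements whose only input component
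is $\lambda\in\mathbb{C}^{2}$, at step $t$. For bounded
$\lambda,\omega$, formula \eqref{eq:hess} gives
\begin{align*}
H(U_{t,\lambda},W_{t,\omega})
&=h\big(f_{uu}^{t}(\lambda,\omega)+o(1)\big)\,,\\
H(U_{1,\lambda},W_{0,\omega})
&=h^{2}\big([f_{u}^{0}\omega,f_{u}^{1}\lambda]+o(1)\big)\,,\\
H(U_{0,\lambda},W_{1,\omega})&=0\,,
\end{align*}
where the second line is computed as in Theorem \ref{thm:bracket}.

Let $\lambda_{t}$ and $\omega_{t}$ be the input components of $U^{t}$
and $W^{t}$ at step $t$. They are nonzero. We normalize them to unit
length and pass to a subsequence on which they converge. We have
$f_{vv}=0$ and $H(U^{t},W^{t})\in\mathcal{R}$. By (ii), the limits
therefore satisfy
\[
\lambda_{t}^{p}\omega_{t}^{p}=0\,,\quad
\lambda_{t}^{p}\omega_{t}^{v}+\lambda_{t}^{v}\omega_{t}^{p}=0\,.
\]
This forces $\lambda_{t}^{p}=\omega_{t}^{p}=0$. After rescaling, all
$\lambda_{t}$ and $\omega_{t}$ thus converge to $\partial_{v}$.

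Condition \eqref{eq:conj} is preserved if we subtract a multiple of
$U^{0}$ from $U^{1}$ and a multiple of $W^{1}$ from $W^{0}$. In this way
we achieve
\[
U^{1}=U_{1,\lambda_{1}}+\sigma U_{0,\partial_{p}}\,,\quad
W^{0}=W_{0,\omega_{0}}+\tau W_{1,\partial_{p}}
\]
with numbers $\sigma,\tau$, which need not be bounded. Then
$\mathcal{R}$ contains the vector
\begin{align*}
h^{-1}H(U^{1},W^{0})={}&\sigma\big(f_{pv}^{0}+o(1)\big)
+\tau\big(f_{pv}^{1}+o(1)\big)\\
&+h\big([f_{v}^{0},f_{v}^{1}]+o(1)\big)\,.
\end{align*}
By (i), the three vectors in parentheses are eventually independent
modulo $\mathcal{R}$. Hence $h=0$, a contradiction.
\end{proof}

\begin{rem}
It matters which input is held. If an integrator is placed in front of
$p$, then $(p,\eta,w)$ is a state of the extended plant, and the Euler
discretization of \eqref{eq:triang} is forward-flat. This is in line
with \cite{Jindal2}, but it describes a plant in which $p$ cannot jump.
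Theorems \ref{thm:main} and \ref{thm:seven} concern models with the
original input.
\end{rem}

\subsection{Sampling Can Create Flatness}

Flatness of the plant is not necessary for the existence of flat
discretizations either.

\begin{example}
Let $Ax=(x^{2},x^{3},0)$, and consider the system
\begin{equation}
\dot{x}=Ax+C_{1}(p)+e^{A}C_{2}(v)\label{eq:converse}
\end{equation}
with the inputs $p,v$ and the parabolas $C_{1}(p)=(0,p^{2},p)$ and
$C_{2}(v)=(0,v,v^{2})$. With $\sigma=1+v$, its velocity set at any state
is a translate of the surface
\[
\big(\tfrac12(\sigma^{2}-1)\,,\ p^{2}+\sigma^{2}-\sigma\,,\
p+(\sigma-1)^{2}\big)\,.
\]
The curves $\sigma=\mathrm{const}$ are not straight. On a straight
segment, all three coordinates must therefore be affine in $\sigma^{2}$.
The third coordinate gives $p=a\sigma^{2}+2\sigma+b$, and the second
then gives $a=0$ and $b=\frac14$. So there is no segment near $p=v=0$.
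The velocity sets of a flat system are ruled \cite{Sluis},
\cite{Rouchon}, and hence \eqref{eq:converse} is not flat.

Now let $h=1/d$ with an integer $d\geq1$. Put $S=e^{Ah}$ and
$\Gamma=\int_{0}^{h}e^{At}\mathrm{d}t$. These matrices are invertible
and commute, and the exact discretization is
\[
x^{+}=Sx+\Gamma\big(C_{1}(p)+S^{d}C_{2}(v)\big)\,.
\]
The vector
$\bar{x}_{t}=\Gamma^{-1}x_{t}+\sum_{i=0}^{d-1}S^{d-1-i}C_{2}(v_{t+i})$
satisfies
\[
\bar{x}_{t+1}=S\bar{x}_{t}+C_{1}(p_{t})+C_{2}(v_{t+d})\,.
\]
The first row expresses $\bar{x}^{2}$ by $y=(\bar{x}^{1},\bar{x}^{3})$
and its first shift. Near the origin, the other two rows can be solved
for $p_{t}$ and $v_{t+d}$. Backward-shifts then yield
$v_{t},\dots,v_{t+d-1}$, and finally $x_{t}$. Thus the exact
discretization is flat in the sense of \cite{DKS} for all $h=1/d$.
\end{example}

\section{Conclusion}

A flat continuous-time system need not have a flat one-step
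discretization for small sampling times, even if arbitrarily many
forward- and backward-shifts are admitted. Consequently, no numerical
method that keeps the states and inputs can preserve flatness for all
flat systems. Neither regular dynamic feedback, nor a fixed number of
auxiliary states, nor multirate sampling of a fixed order changes this.
Theorem \ref{thm:bracket} gives a computable obstruction in terms of the
plant, and Theorem \ref{thm:rank} applies to discrete-time systems of
any origin.

Two questions remain open. First, our obstruction vanishes for
control-affine systems, whose input vector fields do not depend on the
input, and we do not know whether all flat systems of this kind have
flat one-step discretizations. Second, the system in Theorem
\ref{thm:main} depends on $k$ and has more than $k$ states. We have not
excluded all values of $k$ for a single system, nor multistep methods
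that store complete past states.

\end{document}
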